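# Finite-Memory Algorithms for Infinite-Armed Bandits with Bernoulli Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the infinite-armed Bernoulli bandit when the algorithm is a finite automaton. For randomized automata with $S\ge2$ states that hold one arm, and a geometric time horizon of known mean $n$, we find the exact asymptotics of the least expected number of failures, for every mean-reward distribution on $(0,1)$. For the uniform distribution and $S\ge 3$ it is $\sqrt{2n\,(S/\pi)\tan(\pi/S)}$. We then suppose that both the horizon and the distribution are unknown, the latter having a tail $\alpha y^\beta$ at distance $y$ from 1, with $\beta$ in a given compact interval. For every $\varepsilon>0$, a single randomized automaton that holds three arms and has no clock comes within a factor $1+\varepsilon$ of the asymptotic regret bound of the anytime two-target algorithm tuned to $\alpha$ and $\beta$. Two stored arms are necessary and sufficient for an automaton to reach the optimal order of regret at all horizons.

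## 1 Introduction

**Motivation.** With infinitely many Bernoulli arms whose means are uniform on $(0,1)$, a good algorithm settles on an arm that fails about once in $\sqrt n$ pulls, where $n$ is the horizon. The known optimal algorithms recognize such an arm by counting its successes. When the horizon is unknown they also count time, and their targets are computed from the distribution of the means. We ask how much of this is needed. What is the least regret with a fixed number of memory states? Can a device with bounded memory keep raising its standards at the right speed, when it knows neither the time nor the distribution?

**Related work.** Berry et al. [1] introduced the problem and obtained regret $2\sqrt n$ in the uniform case. Bonald and Proutière [2] treat means $\theta$ with $P(\theta\ge1-y)\sim\alpha y^\beta$. Their two-target algorithm has asymptotic regret bounds arbitrarily close to

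$$\Big(\frac{\beta+1}{\alpha}\Big)^{\frac1{\beta+1}}n^{\frac\beta{\beta+1}}\qquad\text{and}\qquad\frac{\beta+1}\beta\Big(\frac\beta\alpha\Big)^{\frac1{\beta+1}}n^{\frac\beta{\beta+1}}\tag{1}$$

for known and unknown horizons, that is, $\sqrt{2n}$ and $2\sqrt n$ in the uniform case. They prove that the first constant is optimal and conjecture that the second is. Wang, Audibert and Munos [3] and Chan and Hu [4] consider more general rewards. Chan and Hu also give an algorithm that knows $n$ but not the distribution, and show that an idealized version of it loses a constant factor. These algorithms use unbounded counters. The "policies without memory" of [5] forget discarded arms and are designed for the long-run average reward.

Bandits with finite memory go back to Robbins [6]. Our model is that of Hellman and Cover [7, 8], who found the best long-run performance of an automaton in two-hypothesis problems; see [9] for a survey and [10] for automata playing finitely many arms. The space-efficient algorithms of [11, 12] store few arms, but use counters whose range is not fixed. We borrow several tools:

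- from [7], the bound on ratios of stationary probabilities and the ladder with slow ends;
- from [13], the use of the Markov chain tree theorem;
- from [14, 15], first-order conditions for an optimal automaton.

Contests between an incumbent and a challenger appear in [12].

**Contribution.** We first consider automata that hold one arm, with a geometric horizon of mean $n$. Theorem 1 reduces the search over all $S$-state automata to a minimization over one real parameter. It gives a lower bound for every $n$ that is asymptotically attained for every distribution on $(0,1)$. In the uniform case the optimal regret is asymptotically as follows.

| States | 2 | 3 | 4 | 8 | 16 |
|---|---|---|---|---|---|
| Regret | $\frac2\pi\sqrt{2n\ln n}$ | $1.819\sqrt n$ | $1.596\sqrt n$ | $1.452\sqrt n$ | $1.423\sqrt n$ |

Four bits thus come within 0.7% of $\sqrt{2n}$. For uniform means and a deterministic horizon we obtain bounds rather than the exact constant: the relative excess over $\sqrt{2n}$ is of order $1/S^2$.

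We then remove the knowledge of the horizon and of the distribution, keeping the polynomial tail assumption. Theorem 2 gives one automaton holding three arms that attains the second bound in (1) up to a factor $1+\varepsilon$, for all $\alpha$ and all $\beta$ in a given compact interval. The idea is to use an arm as a clock. The automaton repeatedly replaces one stored arm by a slightly better one, so that the failure probability of this arm tracks a power of the elapsed time. It then serves as the target against which other arms are tested. We also show that two stored arms suffice for the optimal order of regret, and that one does not.

## 2 Model

The arms have Bernoulli rewards, with i.i.d. means in $(0,1)$. For a generic arm we write $\theta$ for the mean, $x=1-\theta$ for the failure probability and $r=x/\theta$ for the odds of failure. The regret $R_n$ is the number of failures in the first $n$ pulls. Let $G(y)=P(x\le y)$. Where stated, we assume that for some $\alpha,\beta>0$,

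$$G(y)\sim\alpha y^\beta\quad\text{when }y\to0.\tag{2}$$

An *automaton* has finitely many states and finitely many *registers*, each holding one arm. The state determines which register is pulled. Given the state and the reward, the automaton draws its next state and a set of registers to be refilled with new arms. Discarded arms are lost. As in [7, 8], the transition probabilities are arbitrary but do not depend on time. In Section 4 they may depend on $n$ and $G$. The algorithms of Section 5 depend on neither.

## 3 Preliminary results

**Lemma 1** *Assume (2). Let functions $f_z$ on $(0,1/z)$ converge to a continuous $f$, locally uniformly on $(0,\infty)$, when $z\to0$. If $|f_z(u)|\le C\min(1,u^{-s})$ for some $s>\beta$, then*

$$z^{-\beta}E(f_z(x/z))\to\alpha\beta\int_0^\infty f(u)u^{\beta-1}du.$$

*Proof.* The functions $u\mapsto z^{-\beta}G(zu)$ converge to $\alpha u^\beta$, which gives convergence on each interval $[1/M,M]$. They are bounded by $C'u^\beta$. Summing over dyadic intervals, the remaining range contributes $O(M^{-\beta}+M^{\beta-s})$. ∎

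**Lemma 2** *Let $A',B'$ be stochastic $S\times S$ matrices such that state 1 is accessible from every state under $\theta A'+xB'$, for $0<x<1$. The stationary distribution is $\pi_i=P_i(r)/\sum_jP_j(r)$, where the $P_i$ are polynomials of degree at most $S-1$ with nonnegative coefficients.*

*Proof.* The states accessible from 1 form an irreducible class, which does not depend on $x$ and carries $\pi$. Let $S'\le S$ be its size. By the Markov chain tree theorem [13], $\pi_i$ is proportional to the sum, over spanning trees of the class directed towards $i$, of the product of their $S'-1$ transition probabilities. Each factor is $\theta(A'_{jk}+rB'_{jk})$, and the powers of $\theta$ cancel. ∎

**Lemma 3** *Let $\sigma,k>0$ and let $(e_t)$ be a positive sequence.*

1. *If $e_{t+1}\le e_t-\sigma ke_t^{1+1/\sigma}$, then $e_{t+1}\le(kt)^{-\sigma}$.*
2. *If this recursion holds up to an additive term $o(t^{-\sigma-1})$, and $e_t=O(t^{-\sigma})$, then $\limsup(kt)^\sigma e_t\le1$.*
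3. *If $\sigma>1$ and $e_{t+1}\le e_t+\sigma ke_t^{1-1/\sigma}+C$ with $C>0$, then $\limsup(kt)^{-\sigma}e_t\le1$.*

*Proof.* In case 1, convexity gives $e_{t+1}^{-1/\sigma}\ge e_t^{-1/\sigma}+k$.

In case 2, the bounded sequence $y_t=(kt)^\sigma e_t$ satisfies

$$y_{t+1}\le y_t+\frac\sigma t\big(y_t-y_t^{1+1/\sigma}+o(1)\big).$$

Its upward steps tend to 0. Above any fixed level larger than 1, it eventually decreases by at least a constant times $1/t$. The claim follows since $\sum1/t=\infty$.

In case 3, we may assume equality in the recursion. Then $e_t\to\infty$, and concavity gives $e_{t+1}^{1/\sigma}\le e_t^{1/\sigma}+k+o(1)$. ∎

## 4 Known time horizon

In this section the automaton has one register and $S\ge2$ states, and $d=S-1$. The horizon $N$ is independent of everything else and geometric with mean $n>1$. Thus $P(N>t)=\gamma^t$, where $\delta=1/n$ and $\gamma=1-\delta$. Let $V_S(n)$ be the infimum of $E(R_N)$ over all such automata.

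Let $A_{ij}$ be the probability of keeping the arm and moving from $i$ to $j$ after a success, and $B_{ij}$ the same probability after a failure. The replacement probabilities are $b_i^+=1-\sum_jA_{ij}$ and $b_i^-=1-\sum_jB_{ij}$. Let $h_i(x)$ be the $i$-th row sum of $(I-\gamma(\theta A+xB))^{-1}$, and $(\nu_j(x))_j$ the first row of this matrix.

An arm first pulled in state $i$ is pulled $h_i(x)\in[1,n]$ times on average, and fails $xh_i(x)$ times. Since $N$ is memoryless, summing over arms gives, for every $\lambda$,

$$E(R_N)-\lambda n=\sum_ic_i\,E((x-\lambda)h_i),\tag{3}$$

where $c_i$ is the expected number of arms first pulled in state $i$. If all arms start in state 1, then $E(R_N)=nE(xh_1)/E(h_1)$.

The use of an arm ends exactly once, by replacement or at the horizon. With $\pi_i=\nu_i/h_1$, this reads

$$\frac1{h_1}=\delta+\gamma\sum_i\pi_i(\theta b_i^++xb_i^-).\tag{4}$$

Here $\pi$ is the stationary distribution of the chain that returns to state 1 at each such ending, so Lemma 2 applies to it.

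The answer is expressed through the functions

$$H_a(x)=\Big(\delta+\frac{\gamma x}{1+ar^{-d}}\Big)^{-1},\qquad\ell(a)=\frac{E(xH_a)}{E(H_a)},\qquad\Lambda_S(n)=\inf_{a>0}\ell(a).$$

Note that $1\le H_a\le n$ and that $\ell$ extends continuously to $[0,\infty]$.

### 4.1 Ladder algorithm

Fix $a>0$ and $\varepsilon\in(0,1/2)$. Define $\rho_1,\dots,\rho_d$ by $\rho_1\cdots\rho_j=\varepsilon a^{j/d}$ for $1\le j<d$, and $\rho_1\cdots\rho_d=a$. Let $p_i=\min(1,\rho_i)$. Each new arm starts in state 1.

- After a success in state $i\le d$, move to $i+1$ with probability $p_i$.
- After a failure in state $i+1$, move to $i$ with probability $p_i/\rho_i$.
- After a failure in state 1, replace the arm.

In all other cases the state is unchanged.

### 4.2 Regret analysis

**Proposition 1** *For every distribution on $(0,1)$ and every $S\ge2$, the parameters of the ladder algorithm can be chosen so that $E(R_N)\le(1+o(1))\,n\Lambda_S(n)$ when $n\to\infty$.*

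*Proof.* Write $h=h_1$, so that $1/h=\delta+\gamma x\pi_1$. Balancing the flow between $\{1,\dots,i\}$ and its complement gives

$$\pi_i=\frac r{\rho_i}\pi_{i+1}+\frac\delta{\gamma\theta p_i}\sum_{j>i}\pi_j.\tag{5}$$

Dropping the last term, we get

$$\frac1{\pi_1}\le1+\sum_{j=1}^d\rho_1\cdots\rho_jr^{-j}\le(1+d\varepsilon)(1+ar^{-d}).$$

Let $p_*=\min(1,\varepsilon a^{1/d})$, a lower bound on all $p_i$. For $r\le p_*$, iterating (5) gives

$$\pi_1\le \frac{r^d}a(1-\pi_1)+\frac{d\delta}{\gamma\theta p_*},\qquad\text{so}\qquad\pi_1\le\frac1{1+ar^{-d}}+\frac{d\delta}{\gamma\theta p_*}.$$

Therefore

$$h\le(1+d\varepsilon)H_a\ \text{ for all }x,\qquad h\ge\frac{H_a}{1+dr/p_*}\ \text{ if }r\le p_*.\tag{6}$$

*First case: $E(x^{-S})<\infty$.* Let $\lambda_*=E(r^{-d})/E(r^{-d}/x)$. The function

$$\frac{r^{-d}/x}{H_a}=\frac{\delta}{xr^d}+\frac\gamma{r^d+a}$$

decreases in $x$. Weighting by $H_a$ thus gives $x$ a larger mean than weighting by $r^{-d}/x$, so $\Lambda_S(n)\ge\lambda_*$.

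For fixed $a$, (5) shows that $h$ increases to $(1+\sum_j\rho_1\cdots\rho_jr^{-j})/x$ when $n\to\infty$. Letting $n\to\infty$ and then $a\to\infty$, we get $E(xh)/E(h)\to\lambda_*$.

*Second case: $E(x^{-S})=\infty$.* Then $E(H_1)\to\infty$ by Fatou's lemma, while $E(xH_1)\le\eta E(H_1)+O(1)$ for each $\eta>0$. Hence $\Lambda_S(n)\to0$.

Choose $a_0$, depending on $n$, with $\lambda:=\ell(a_0)\sim\Lambda_S(n)$. Set $a=\max(a_0,(\lambda/\varepsilon^3)^d)$. Since $0\le x(H_a-H_{a_0})\le(a-a_0)r^{-d}/\gamma$,

$$E((x-\lambda)H_a)=E\big((x-\lambda)(H_a-H_{a_0})\big)\le\frac1\gamma E\Big(\Big(\frac\lambda{\varepsilon^3r}\Big)^d1_{\{x>\lambda\}}\Big),$$

which tends to 0 by dominated convergence. As $E(xH_a)\ge E(x)>0$, it follows that $\ell(a)\sim\lambda$.

Use the ladder with this $a$. For large $n$ we have $p_*\ge\lambda/\varepsilon^2$, so $r/p_*\le2\varepsilon$ whenever $x\le\ell(a)/\varepsilon$. By Markov's inequality, these values of $x$ carry at least a fraction $1-\varepsilon$ of $E(H_a)$. Then (6) yields

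$$\frac{E(xh)}{E(h)}\le\frac{(1+d\varepsilon)(1+2d\varepsilon)}{1-\varepsilon}\,\ell(a).$$

It remains to let $\varepsilon$ tend to 0. ∎

### 4.3 Lower bound

We first show that an optimal automaton may be assumed to keep its arm after every success.

**Lemma 4** *The infimum $V_S(n)$ is attained by an automaton that starts every arm in state 1 and has $b^+=0$.*

*Proof.* Let $\lambda$ be the minimum of $E(xh_1)/E(h_1)$ over the compact set of substochastic pairs $(A,B)$. By relabeling states, $E((x-\lambda)h_i)\ge0$ for all $A,B$ and $i$. So (3) gives $V_S(n)=\lambda n$, attained by any minimizing pair with all arms started in state 1.

A minimizing pair maximizes $J=E((\lambda-x)h_1)$, with maximum 0. We have

$$\frac{\partial J}{\partial A_{ij}}=\gamma E(\theta\nu_ih_j(\lambda-x)),\qquad\frac{\partial J}{\partial B_{ij}}=\gamma E(x\nu_ih_j(\lambda-x)).$$

A positive entry can be decreased, so the corresponding derivative is nonnegative. Since $\nu_j=1_{\{j=1\}}+\gamma\sum_i\nu_i(\theta A_{ij}+xB_{ij})$, we deduce that $E(\nu_jh_j(\lambda-x))\ge0$. Writing $\theta=(1-\lambda)+(\lambda-x)$ then gives

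$$\frac{\partial J}{\partial A_{jj}}\ge\gamma E(\nu_jh_j(\lambda-x)^2).$$

If $b_j^+>0$, then $A_{jj}$ can be increased and the left side is at most 0. Thus almost no arm with $x\ne\lambda$ ever visits such a state $j$. Adding $b_j^+$ to $A_{jj}$ for every $j$ leaves $J=0$. ∎

**Theorem 1** *For every distribution on $(0,1)$, every $S\ge2$ and every $n>1$,*

$$V_S(n)\ge n\Lambda_S(n).$$

*Moreover, $V_S(n)\sim n\Lambda_S(n)$ when $n\to\infty$.*

*Proof.* Take the automaton of Lemma 4 and let $\lambda=V_S(n)/n\in(0,1)$. By (4) and Lemma 2,

$$\frac1{h_1}=\delta+\gamma x\frac{P(r)}{P(r)+Q(r)},\qquad P=\sum_ib_i^-P_i,\quad Q=\sum_i(1-b_i^-)P_i.$$

If $P$ or $Q$ is zero, then $h_1$ is $H_\infty$ or $H_0$ and the bound holds. Otherwise $h_1(x)=H_{a(x)}(x)$, where $a(x)=r^dQ(r)/P(r)$.

Since $Q(r)$ is nondecreasing and $P(r)/r^d$ is nonincreasing, $a(x)$ is nondecreasing. Also $H_a$ increases with $a$. Taking $a=a(\lambda)$, we get $h_1\le H_a$ for $x\le\lambda$ and $h_1\ge H_a$ for $x\ge\lambda$. Hence

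$$0=E((x-\lambda)h_1)\ge E((x-\lambda)H_a),$$

that is, $\lambda\ge\ell(a)$. The equivalence follows from Proposition 1. ∎

### 4.4 Explicit constants

Let $\omega(s)=\dfrac{\pi s/S}{\sin(\pi s/S)}$, $\;C_0=\big(\frac{\beta+1}\alpha\big)^{1/(\beta+1)}$ and $\kappa=E(r^{-d})$.

**Corollary 1** *Let $S\ge2$. Under (2),*

$$V_S(n)\sim\begin{cases}\dfrac{C_0}{\omega(\beta)}\big(\omega(\beta+1)\,n\big)^{\frac\beta{\beta+1}}&\text{if }S>\beta+1,\\[3mm]\dfrac{C_0}{\omega(\beta)}(n\ln n)^{\frac\beta{\beta+1}}&\text{if }S=\beta+1,\\[3mm]\dfrac S{\alpha(S-\beta)\omega(\beta)}\Big(\dfrac{(S-\beta)\kappa n}\beta\Big)^{\frac\beta S}&\text{if }\beta<S<\beta+1.\end{cases}$$

*For any distribution with $E(x^{-S})<\infty$, we have $V_S(n)\sim n\kappa/E(r^{-d}/x)$.*

The last case includes $S<\beta$ and all distributions whose support does not contain 1. For uniform means and $S\ge3$, the first line is $\sqrt{2n\,(S/\pi)\tan(\pi/S)}$.

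*Proof.* The last claim follows from Theorem 1 and the first case of Proposition 1. Let $S>\beta$, write $a=nz^S$, and put $\chi=(1+\theta^{-d}(x/z)^S)^{-1}$. The map $v\mapsto1/(\delta+1/v)$ is increasing and subadditive, so

$$n\chi\le H_a\le\frac1\gamma\Big(n\chi+\frac1{\delta+x}\Big).\tag{7}$$

If $z$ stays away from 0, so does $\ell(a)$. Since $\Lambda_S(n)\to0$, we need only consider sequences $z\to0$.

For fixed $\eta>0$, we have $xH_a\sim1+nx\chi$ uniformly on $x\ge\eta$. Using (7) on $x<\eta$ and letting $\eta\to0$, we get $E(xH_a)\sim1+nE(x\chi)$.

Recall that $\int_0^\infty su^{s-1}(1+u^S)^{-1}du=\omega(s)$. Lemma 1 gives $E(\chi)\sim\alpha\omega(\beta)z^\beta$. In the three cases of the statement, respectively,

$$E(x\chi)\sim\frac{\alpha\beta\,\omega(\beta+1)}{\beta+1}z^{\beta+1},\qquad\alpha\beta z^{\beta+1}\ln\frac1z,\qquad\kappa z^S.$$

These follow from Lemma 1, from $E(x^{-\beta}1_{\{x>z\}})\sim\alpha\beta\ln(1/z)$, and from monotone convergence. Minimizing

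$$\frac{1+nE(x\chi)}{\alpha\omega(\beta)z^\beta}\tag{8}$$

gives the three stated expressions. In the second case we use that any nearly minimizing sequence has $z=n^{-1/(\beta+1)+o(1)}$.

By (7), $n\ell(a)$ is at most $1+o(1)$ times (8). In particular,

$$1/\Lambda_S(n)\ge n^{1-\beta/\min(S,\beta+1)-o(1)}.$$

For a sequence with $\ell(a)\sim\Lambda_S(n)$, the quantity $E(H_a)\ge E(x)/\ell(a)$ is therefore of larger order than $E(1/(\delta+x))=O(n^{1-\beta}+\ln n)$. Then (7) gives $E(H_a)\sim nE(\chi)$, so $n\ell(a)$ is equivalent to (8). ∎

### 4.5 Deterministic horizon

Let $W_S(n)$ be the infimum of $E(R_n)$ over automata with one register and $S$ states.

**Proposition 2** *For uniform means and $S\ge4$,*

$$1+\frac1{24S^2}\le\liminf_{n\to\infty}\frac{W_S(n)^2}{2n}\le\limsup_{n\to\infty}\frac{W_S(n)^2}{2n}\le\frac{S-1}\pi\tan\frac\pi{S-1}.$$

*Proof. Upper bound.* Use a ladder whose top state keeps the arm forever. In the other states a failure moves one step down, or replaces the arm in state 1. A success in state $i\le d$ moves up with probability $p_i$, where $p_1\cdots p_j=z^j/\varepsilon$ for $j<d$, $p_1\cdots p_d=z^d$, and $z=v/\sqrt n$. By the gambler's ruin formula, an arm reaches the top with probability

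$$g(x)=\Big(1+\varepsilon\sum_{j=1}^{d-1}(r/z)^j+(r/z)^d\Big)^{-1}.$$

If $r\ge z$, each move is downward with probability at least $\varepsilon/2$. Otherwise each move is upward with probability at least $\varepsilon/2$. So the expected number of moves per arm is bounded uniformly in $x$ and $n$. A new arm reaches state 2 with probability $o(1)$, so testing it costs at most $1+o(1)$ failures on average. By Wald's identity,

$$E(R_n)\le\frac{1+o(1)+nE(xg)}{E(g)}.$$

Apply Lemma 1, let $\varepsilon\to0$ and minimize over $v$. This is the minimization of (8) with $S-1$ in place of $S$.

*Lower bound.* Suppose that for infinitely many $n$ some automaton has $E(R_n)\le\lambda\sqrt n$, and let $\zeta=\lambda/\sqrt n$. Summing over arms as in (3), we find a starting state and a remaining time $k\le n$ such that

$$E((x-\zeta)f)\le0,\qquad f(x)=E(\min(\tau,k)\mid x).$$

Here $\tau$ is the number of pulls of the arm before its replacement.

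By (4) and Lemma 2, each $h_i$ is a ratio of polynomials in $r$ of degree at most $S$ with nonnegative coefficients. For the geometric horizon of mean $k$, the function $h_i$ of our starting state lies between $(1-1/e)f$ and $f$. Thus for $x<x'$, with odds $r<r'$,

$$f(x')\ge(1-1/e)(r/r')^Sf(x).$$

For large $n$ this gives

$$f(\zeta(1+s))\ge f(\zeta(1-s))/6\quad\text{for }0\le s\le1/(2S).\tag{9}$$

Let $w_t$ be the probability of keeping the arm through $t$ initial successes. A failure is observed with probability $v(x)=\sum_{t<k}x\theta^tw_t$. This is nondecreasing in $x$, because $w_t$ is nonincreasing. We have

$$v(x)/x\le f(x)\le v(x)/x+nv(x),$$

and $v(x)/x\le\sum_{t<k}w_t\le en\,v(1/n)$.

Set $v_0=v(n^{-1/4})$. Arms with $x\ge n^{-1/4}$ contribute at least $(1-o(1))v_0$ to $E((x-\zeta)f)$. For $x\le\zeta$ we have $f\le v_0(n+\min(1/x,en))$, and the second term contributes only $O(v_0\zeta\ln n)=o(v_0)$. With $g=\min(1,f/(nv_0))$, we obtain

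$$1-o(1)\le n\int_0^{2\zeta}(\zeta-x)g(x)\,dx=\lambda^2\int_0^1s\big(g(\zeta(1-s))-g(\zeta(1+s))\big)ds.$$

The difference in the last integral is at most 1, and by (9) at most $5/6$ for $s\le1/(2S)$. Hence $1\le\frac{\lambda^2}2\big(1-\frac1{24S^2}\big)$. ∎

## 5 Unknown time horizon

### 5.1 Anytime algorithms

Both algorithms test an arm against a reference arm, whose failure probability we denote by $z$.

In a *race at level* $w\in(0,1]$, pull the tested arm, then pull the reference with probability $w$, and repeat until a failure occurs. The arm that fails loses. A race costs exactly one failure, and the odds that the tested arm loses are $r/(wz)$.

A *duel* repeats races until one arm leads by $m$. It costs at most $m^2$ failures on average, and the tested arm wins with probability

$$\frac1{1+(r/(wz))^m}.$$

**Challenger algorithm** (two registers, deterministic). Repeat the following cycle. Play the incumbent until it fails. Then draw a new arm and race it against the incumbent at level 1, until it loses once or wins $m$ times. In the latter case it becomes the incumbent.

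**Gauge algorithm** (three registers). Fix $0<\beta_0<\beta_1$ and a large integer $m$. Let

$$w=m^{-6/\beta_0},\qquad p(b)=\frac{2m^2w^{b+1}}{b^2(b+1)}.$$

The function $p$ is decreasing, and $p(\beta_0)\le1$ for large $m$. The registers hold an *incumbent*, a *gauge* and a *candidate*. Candidates are new arms, and the gauge is always the reference. A candidate *matches* if, in three duels at level 1, it wins the first two and loses the third. There are two subroutines.

- **Search.** Draw candidates until one wins a race at level 1 and then a duel at level $w$. The duel is played only if the race is won. This candidate becomes the incumbent.
- **Estimate.** Draw candidates, each playing one duel at a level chosen uniformly in $\{1,1/2\}$, until $m$ of them have won. Let $j$ be the number of winners at level $1/2$. Return the $\hat\beta\in[\beta_0,\beta_1]$ for which $1/(1+2^{\hat\beta})$ is closest to $j/m$.

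To start, draw arms until one fails on its first $m$ pulls, make it the gauge, and run Search. Then repeat the following *step*.

1. Pull the incumbent.
2. With probability $p(\beta_0)$, pull the gauge. Unless it is pulled and fails, end the step.
3. Draw a candidate. Unless it matches, end the step.
4. Run Estimate. With probability $1-p(\hat\beta)/p(\beta_0)$, end the step.
5. Draw candidates until one matches, and make it the gauge.
6. Let the incumbent play a duel at level $w$. If it loses, run Search.

All counters are bounded by $m$ in absolute value, so both algorithms are finite automata.

### 5.2 Regret analysis

**Proposition 3** *Under (2), if $m>2\beta+1$, the challenger algorithm satisfies $E(R_n)=O(n^{\beta/(\beta+1)})$.*

*Proof.* Let $Z_j$ be the failure probability of the incumbent in cycle $j$. By Lemma 1, when $z\to0$,

$$E(Z_{j+1}-z\mid Z_j=z)=E\Big(\frac{x-z}{(1+r/z)^m}\Big)\sim\alpha\beta z^{\beta+1}\int_0^\infty\frac{u^\beta-u^{\beta-1}}{(1+u)^m}du.$$

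The integral is negative, since the ratio of its two terms is $\beta/(m-\beta-1)<1$.

Let $\varphi(z)=\min(z,z_0)$ with $z_0$ small. For $z\le z_0$, the expected increment of $\varphi$ is at most $-cz^{\beta+1}$. For $z>z_0$, $\varphi$ cannot increase, and it falls below $z_0/2$ with probability bounded away from 0. So the expected increment is at most $-c'\varphi^{\beta+1}$ everywhere. Jensen's inequality and Lemma 3 give $E(Z_j)\le Cj^{-1/\beta}$, uniformly in the initial incumbent.

Cycle $j$ has at most $t$ pulls with probability at most $tE(Z_j)$. For $k<j\le2k$ and $t=k^{1/\beta}/(4C)$, this is at most $1/4$. By Markov's inequality, any block of $2k$ cycles lasts at least $kt/2$ with conditional probability at least $1/2$.

Choose $k=O(n^{\beta/(\beta+1)})$ with $kt/2\ge n$. At most two blocks are started by time $n$ on average, and each cycle has at most $m+1$ failures. ∎

**Theorem 2** *For all $0<\beta_0<\beta_1$ and $\varepsilon>0$ there is an $m$ such that the gauge algorithm satisfies*

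$$\limsup_{n\to\infty}\frac{E(R_n)}{n^{\frac\beta{\beta+1}}}\le(1+\varepsilon)\,\frac{\beta+1}\beta\Big(\frac\beta\alpha\Big)^{\frac1{\beta+1}}$$

*for every distribution satisfying (2) with $\alpha>0$ and $\beta\in[\beta_0,\beta_1]$.*

*Proof.* We write $\varepsilon_m$ for quantities that depend only on $m,\beta_0,\beta_1$ and tend to 0 when $m\to\infty$. Constants $C$, and the meaning of "large $t$", may depend on $m$ and on the distribution. Let $q=\sqrt m$, with $m$ so large that $q>3\beta_1+4$. Set

$$\zeta_t=\Big(\frac\beta{\alpha t}\Big)^{\frac1{\beta+1}},\qquad k=\frac{\alpha w^{\beta+1}}\beta,\qquad\text{so that}\quad(kt)^{-\frac1{\beta+1}}=\frac{\zeta_t}w.$$

Each step contains a pull, so it suffices to bound the failures up to the end of step $n$. Finding the first gauge has finite expected cost. Let $Z_t$ be the failure probability of the gauge at the start of step $t$. We show that $wZ_t$ tracks the target $\zeta_t$, and then count failures.

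*Dynamics of the gauge.* A candidate matches with probability $g(r/z)$, where $g(u)=u^m/(1+u^m)^3$. Hence $(Z_t)$ is a Markov chain with

$$E(f(Z_{t+1})-f(z)\mid Z_t=z)=p_z\,z\,E\big(g(r/z)(f(x)-f(z))\big),$$

where $p_z=E(p(\hat\beta)\mid z)\in[p(\beta_1),p(\beta_0)]$.

Let $D(z)=E(1/(1+(r/z)^m))$. A winner in Estimate has level $1/2$ with probability $D(z/2)/(D(z)+D(z/2))$. By Lemma 1, this tends to $1/(1+2^\beta)$ when $z\to0$.

At this limit, Hoeffding's inequality gives $|\hat\beta-\beta|=O(m^{-1/3})$ outside an event of probability $2e^{-2m^{1/3}}$. On $[\beta_0,\beta_1]$, the function $\ln p$ has Lipschitz constant $O(\ln m)$. Therefore $\lim_{z\to0}p_z=(1\pm\varepsilon_m)p(\beta)$.

The substitution $v=u^m$ and dominated convergence give, uniformly over $0<|s|\le q$,

$$\int_0^\infty g(u)(u^s-1)u^{\beta-1}du=\frac1m\int_0^\infty\frac{v^{\beta/m}(v^{s/m}-1)}{(1+v)^3}dv=-(1\pm\varepsilon_m)\frac s{2m^2},$$

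because $\int_0^\infty(1+v)^{-3}\ln v\,dv=-1/2$. By Lemma 1 and the definition of $p$, for each such $s$ and all small enough $z$,

$$E(Z_{t+1}^s-z^s\mid Z_t=z)=-(1\pm\varepsilon_m)\frac{sk}{\beta+1}z^{s+\beta+1}.\tag{10}$$

*Moments of the gauge.* Let $0<s\le q$ and $\varphi=\min(z,z_0)$, with $z_0$ small. As in Proposition 3, the expected increment of $\varphi^s$ is at most $-c\varphi^{s+\beta+1}$ for all $z$. Part 1 of Lemma 3 gives

$$E(Z_t^s)=O(\zeta_t^s),\qquad0<s\le q.\tag{11}$$

In particular, the expected number of gauges used in $n$ steps is at most $1+C\sum_{t\le n}E(Z_t^{\beta+1})=O(\ln n)$.

For $s=2\beta+2$, the upper bound in (10) holds for all $z$ after adding $Cz^q$. By (11), the added term has mean $o(\zeta_t^s/t)$. Jensen's inequality and part 2 of Lemma 3 give, for large $t$,

$$E\big((wZ_t)^{2\beta+2}\big)\le(1+\varepsilon_m)\zeta_t^{2\beta+2}.\tag{12}$$

For $s=\beta+1-q$, the upper bound in (10) holds for all $z$ after adding a constant, since $g(u)\le\min(1,u^m)$. The choice of the first gauge ensures that $E(Z_1^{-q})<\infty$. Jensen's inequality and part 3 of Lemma 3 give, for large $t$,

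$$E(Z_t^{\beta+1-q})\le(1+\varepsilon_m)^q(w/\zeta_t)^{q-\beta-1}.$$

Let $Q_t$ be the sum of $z^{-q}$ over all gauges installed before step $t$. We have $\int_0^\infty g(u)u^{\beta-q-1}du=(1\pm\varepsilon_m)/(2m)$. As for (10), this yields

$$E(Q_{t+1}-Q_t\mid Z_t=z)\le2mk\,z^{\beta+1-q}+C.$$

Summing over steps, $E(Q_t)\le2m(1+\varepsilon_m)^q(w/\zeta_t)^q$ for large $t$. Put $Y_t=wQ_t^{-1/q}$. Since $(2m)^{1/q}\to1$ and $2\beta\le q$, we obtain

$$E(Y_t^{-2\beta})\le(1+\varepsilon_m)\zeta_t^{-2\beta}.\tag{13}$$

*Cost of searching.* The evolution of the gauge does not depend on the incumbent or on Search. Condition on this whole evolution, and let $K_t$ be the conditional expected number of candidates drawn by Search before step $t$.

Consider such a candidate with $r\le(1-q^{-1/2})Y_t$. It loses its initial race with probability at most $w$, since $Y_t\le wz$ for every gauge $z$ installed so far. It loses a duel against such a gauge with probability at most $(r/(wz))^q$. These duel probabilities sum to at most $(r/Y_t)^q\le e^{-\sqrt q}$.

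So each candidate, whenever it is drawn, is the incumbent at step $t$ with conditional probability at least

$$(1-\varepsilon_m)\,P\big(r\le(1-q^{-1/2})Y_t\mid Y_t\big).$$

Exactly one candidate is that incumbent. Summing over candidates and using (2), we get

$$K_t\le\frac{1+\varepsilon_m}{\alpha Y_t^\beta}+C.\tag{14}$$

With gauge $z$, a candidate of Search costs at most $1+m^2E(1/(1+r/z))$ failures on average. This is at most $1+1/m$ when $z$ is below some $z_1>0$. A call to Search with $z\ge z_1$ has bounded expected cost, as does the duel in line 6, and each occurs at most once per gauge. By (13) and (14), Search and line 6 cost in total at most

$$\frac{1+\varepsilon_m}{\alpha\zeta_n^\beta}+O(\ln n)=(1+\varepsilon_m)\frac{n\zeta_n}\beta+O(\ln n).\tag{15}$$

*Cost of the incumbent.* The incumbent at step $t$ has won a duel against the current gauge. Summing again over candidates, its conditional expected failure probability is at most $K_tM(wZ_t)$, where

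$$M(y)=E\Big(\frac x{1+(x/y)^m}\Big)\le(1+\varepsilon_m)\frac{\alpha\beta}{\beta+1}y^{\beta+1}+Cy^{\beta+2}.$$

The last bound follows from Lemma 1. By (11)–(14) and the Cauchy–Schwarz inequality,

$$E(K_tM(wZ_t))\le(1+\varepsilon_m)\frac\beta{\beta+1}\zeta_t+O(\zeta_t^2+1/t).$$

Since $\sum_{t\le n}\zeta_t\sim\frac{\beta+1}\beta n\zeta_n$, line 1 costs at most $(1+\varepsilon_m)n\zeta_n$ for large $n$.

*Cost of the gauge.* The gauge fails in line 2 with probability $p(\beta_0)z$. Line 3 then plays three duels, and line 4 is reached with probability $E(g(r/z))\le D(z)$. Once reached, lines 4 and 5 play on average at most $2m/D(z)$ and $3/E(g(r/z))$ duels.

Each failure in line 2 therefore accounts for at most $1+(2m+6)m^2\le9m^3$ failures on average. By (12), lines 2 to 5 cost at most

$$(1+\varepsilon_m)\frac{9m^3p(\beta_0)}w\sum_{t\le n}\zeta_t\le\varepsilon_m\,n\zeta_n$$

for large $n$, because $m^3p(\beta_0)/w=O(m^5w^{\beta_0})=O(1/m)$.

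Adding this, the cost of line 1 and (15) gives $E(R_n)\le(1+\varepsilon_m)\frac{\beta+1}\beta n\zeta_n$ for large $n$, as claimed. ∎

### 5.3 Lower bound

By the lower bound of [2], the order $n^{\beta/(\beta+1)}$ cannot be improved. Reaching it at all horizons requires a second register, even when the distribution is known.

**Proposition 4** *Under (2), every fixed automaton with one register satisfies*

$$\limsup_{n\to\infty}E(R_n)/n^{\beta/(\beta+1)}=\infty.$$

*Proof.* Otherwise, Jensen's inequality gives $E(R_N)\le n\zeta$ for the geometric horizon of mean $n$, where $\zeta=Cn^{-1/(\beta+1)}$. By (3), some state $i$ satisfies $E(xh_i)\le\zeta E(h_i)$ for infinitely many $n$. For these $n$, Markov's inequality gives

$$E(x)\le E(xh_i)\le2\zeta E(h_i1_{\{x\le2\zeta\}})\le2\zeta nG(2\zeta)=O(1).$$

The functions $h_i$ increase with $n$, so their limit $\bar h$ satisfies $E(x\bar h)<\infty$. For any $\eta\in(0,1)$, splitting the third expression at $x=\eta\zeta$ gives

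$$E(x)\le2\zeta nG(\eta\zeta)+\frac2\eta E(x\bar h1_{\{x\le2\zeta\}}).$$

The right side tends to $2\alpha C^{\beta+1}\eta^\beta$, which is less than $E(x)$ for small $\eta$. This is a contradiction. ∎

## 6 Conclusion

For automata that hold one arm and a geometric horizon, Theorem 1 gives the exact asymptotic cost of bounded memory. Under a polynomial tail whose exponent lies in a given compact interval, three stored arms replace the counters, the clock and the knowledge of the distribution, at an arbitrarily small loss with respect to the anytime two-target bound.

We have not determined the exact $S$-state constant for a deterministic horizon, and we do not address the conjecture of [2] that the anytime constant is optimal. We also leave open whether two registers suffice in Theorem 2, and whether a single automaton can have the optimal order of regret for all $\beta>0$.
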